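\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\map}{map}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Lin's theorem and decay properties for matrices over commutative $C^*$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Lin's theorem on almost commuting Hermitian matrices extends to
matrices over $C(X)$ when the compact space $X$ has finite covering dimension
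$d$: a commutator of norm $\delta$ can be removed by a perturbation of norm at
most $C\sqrt{(d+1)\delta}$, whatever the order of the matrices. Without a bound
on $d$ the theorem is false. Over cubes of large dimension there are matrices of
norm $1$, with arbitrarily small self-commutator, at distance $1$ from the normal
matrices. Hence commuting approximants cannot be chosen continuously with an
error bound independent of the order. Both results have counterparts for the
off-diagonal decay of arbitrary continuous functions of slightly perturbed
Hermitian band matrices. The negative results rest on Miller's solution of the
Sullivan conjecture and give no explicit value of $d$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Analytic functions of Hermitian band matrices have entries that decay
exponentially away from the main diagonal \cite{BG99,DMS84}, a fact that
underlies linear scaling methods for electronic structure \cite{BBR13}. Benzi and
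Boito \cite{BB14} proved that the same bounds hold when the entries belong to an
arbitrary $C^*$-algebra. The first algebra on their list is $C(X)$, which
describes matrices depending continuously on a parameter.

Such bounds do not apply to functions that are singular on the spectrum. For
complex entries there is a substitute: every Hermitian band matrix is close to a
Hermitian matrix \emph{all} of whose functions are banded, with bandwidth
independent of the order. This comes from Lin's theorem \cite{Lin97}, which
answered a question of Halmos \cite{Halmos} by showing that two almost commuting
Hermitian matrices are near two commuting ones, uniformly in the order. The link
with band matrices goes back to Davidson \cite{Davidson}; see also
\cite{Hastings}, and \cite{Bols} for a recent application of Lin's theorem to
localization. The optimal estimate is due to Kachkovskiy and Safarov \cite{KS16}.

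We ask whether these results are also insensitive to the algebra of entries. For
operators on an infinite-dimensional Hilbert space, the Fredholm index is an
obstruction to Lin's theorem \cite{BO81}. For matrices over $C(X)$ commuting
approximants exist at every point of $X$, and the problem is to choose them
continuously. The theorem of Friis and R{\o}rdam \cite{FR96} covers algebras of
stable rank one, and hence the case $\dim X\le1$; see \cite{LS16} for real and
quaternion matrices. We know of no earlier result, positive or negative, for
general spaces of dimension two or more. Diagonalization over $C(X)$, exact or
approximate, is a different problem, which meets obstructions already in low
dimension \cite{GP84,Lin09}.

We prove the following.
\begin{enumerate}
\item If $\dim X\le d$, two Hermitian matrices over $C(X)$ with commutator of
norm $\delta$ are within $C\sqrt{(d+1)\delta}$ of a commuting Hermitian pair,
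where $C$ is absolute (Theorem~\ref{thm:pos}).
\item For every $\delta>0$ there is a matrix $T$ over some $C([0,1]^d)$ with
$\|T\|=1$ and $\|T^*T-TT^*\|\le\delta$ that is no closer to any normal matrix
than it is to $0$ (Theorem~\ref{thm:neg}). Thus Lin's theorem holds uniformly
over a family of compact polyhedra if and only if their dimensions are bounded,
and it has no continuous version independent of the order. The failure occurs
already for real symmetric pairs (Theorem~\ref{thm:real}).
\item If $\dim X\le d$, a Hermitian matrix over $C(X)$ of bandwidth $m$ is within
relative distance $\varepsilon$ of one whose continuous functions all have
bandwidth at most $C(d+1)m/\varepsilon$ (Theorem~\ref{thm:bandpos}). The factor
$d+1$ cannot be replaced by a constant, even if the functions are only required
to be nearly banded (Theorem~\ref{thm:bandneg}).
\end{enumerate}

The positive results combine \cite{KS16} and Davidson's almost invariant
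projections with a colored cover of $X$. The counterexample is a family of slowly
varying weighted shifts, of the kind studied by Berg \cite{Berg}, joined through
a large unitary matrix. We reduce its analysis to a lower bound for the number of
open sets in a cover, in the manner of Smale \cite{Smale}. The Euler class that
usually supplies such a bound vanishes here. We use instead Miller's theorem
\cite{Miller} and its extension to infinite loop spaces by McGibbon
\cite{McGibbon}. Dydak and Walsh \cite{DW93} made a related use of Miller's
theorem in dimension theory.

\section{Background on almost commuting matrices}\label{sec:back}

Throughout, $X$ is a compact Hausdorff space and $\dim X$ is its covering
dimension. We identify $\M_n(C(X))$ with the algebra of continuous maps
$X\to\M_n(\C)$, normed by the maximum over $X$ of the spectral norm. For a
Hermitian matrix $A$ and $S\subset\R$ we write $E_A(S)$ for the spectral
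projection; over $C(X)$ it is taken pointwise and need not be continuous. The
letter $C$ denotes absolute constants, not always the same.

If $T=A+\ii B$ with $A,B$ Hermitian, then $T^*T-TT^*=2\ii[A,B]$. We say that
\emph{Lin's theorem holds uniformly} on a class of $C^*$-algebras if for every
$\varepsilon>0$ there is $\delta>0$ such that, in each algebra of the class, any
Hermitian contractions $A,B$ with $\|[A,B]\|\le\delta$ are within $\varepsilon$
of commuting Hermitian elements.

We use two known theorems, from \cite{KS16} and \cite{Ostrand} respectively.

\begin{theorem}\label{thm:KS}\textnormal{(Kachkovskiy--Safarov)}
There is an absolute constant $K$ such that for all $n$ and all Hermitian
$A,B\in\M_n(\C)$ there are commuting Hermitian $A',B'\in\M_n(\C)$ with
\[
\max\{\|A-A'\|,\|B-B'\|\}\le K\|[A,B]\|^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{thm:Ostrand}\textnormal{(Ostrand)}
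If $\dim X\le d$, every open cover of $X$ is refined by a finite open cover that
is a union of $d+1$ families, each consisting of pairwise disjoint sets.
\end{theorem}

We also need four standard facts. Here $A$, $A'$ and $B$ are Hermitian matrices.

\begin{itemize}
\item[(a)] For $a<b$ and any matrix $Y$ (see \cite[Chapter VII]{Bhatia}),
\[
\|E_A((-\infty,a])\,Y\,E_{A'}([b,\infty))\|\le\frac{\|AY-YA'\|}{b-a}.
\]
\item[(b)] If $f$ is smooth and $f'$ has compact support, then
$\|[f(A),B]\|\le C_f\|[A,B]\|$. This follows from Fourier inversion and the
inequality $\|[e^{\ii sA},B]\|\le|s|\,\|[A,B]\|$.
\item[(c)] Fix a real Schwartz function $\psi$ of integral $1$ whose Fourier
transform is supported in $(-1,1)$, and let
$B_1=\int\psi(s)e^{\ii sA}Be^{-\ii sA}\,ds$. Then $B_1$ is Hermitian and depends
continuously on $(A,B)$. Both $\|B-B_1\|$ and $\|[A,B_1]\|$ are at most
$C\|[A,B]\|$, and $E_A(S)B_1E_A(S')=0$ whenever $\operatorname{dist}(S,S')\ge1$.
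\item[(d)] If a block matrix $Y$ has bandwidth $m$ and $D=\diag(I,2I,\dots,nI)$,
then $\|[D,Y]\|\le m\|Y\|$. This is Bernstein's inequality for the trigonometric
polynomial $s\mapsto e^{\ii sD}Ye^{-\ii sD}$.
\end{itemize}

\section{Bounds for the finite-dimensional case}\label{sec:pos}

The proofs in \cite{FR96,KS16} open holes in the spectrum by approximating
$T-\lambda I$ with invertible elements. Over $C(X)$ this step is unavailable.

\begin{example}
Let $X$ be the closed unit disk and $T(z)=z$. Then $T$ is normal, but by a
winding number argument every continuous function at distance less than $1$ from
$T$ has a zero.
\end{example}

We therefore open holes only locally in $X$, and at different places in the
spectrum for overlapping parts of $X$. Let $A\in\M_n(C(X))$ be Hermitian, let
$O\subset X$ be open and let $t\in\R$. A \emph{cut of $A$ at level $t$ over $O$}
is a continuous projection-valued map $p$ on $O$ such that
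\begin{equation}\label{eq:cut}
E_{A(x)}([t+1,\infty))\le p(x)\le E_{A(x)}((t-1,\infty)),\qquad x\in O.
\end{equation}

\begin{lemma}\label{lem:cut}
Let $A,B\in\M_n(C(X))$ be Hermitian with $\|[A,B]\|\le\delta$, where $\delta>0$,
and let $t\in\R$. Every $x_0\in X$ has an open neighborhood over which there is a
cut $p$ of $A$ at level $t$ with $\|[p(x),B(x)]\|\le C\delta$.
\end{lemma}

\begin{proof}
We may take $t=0$. Put $\eta=1/100$ and $s=\eta^2/(K^2\delta)$.
Theorem~\ref{thm:KS}, applied to $A(x_0)$ and $sB(x_0)$, gives commuting
Hermitian matrices $a,b$ with
\[
\|A(x_0)-a\|\le\eta,\qquad\|B(x_0)-b\|\le K^2\delta/\eta .
\]
The projection $e=E_a((0,\infty))$ commutes with $b$, so
$\|[e,B(x_0)]\|\le C\delta$.

Fix a smooth function $u:\R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to
$0$ outside $(-1,1)$. Let $f$ be equal to $1-u^2$ on $(0,\infty)$ and to $0$
elsewhere, and set
\[
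q(x)=f(A(x))+u(A(x))\,e\,u(A(x)).
\]
By (b), $\|[q(x_0),B(x_0)]\|<C\delta$.

We claim that $\|q(x_0)-e\|<\frac14$. Let $E_-,E_0,E_+$ be the spectral
projections of $A(x_0)$ for $(-\infty,-\frac12)$, $[-\frac12,\frac12]$ and
$(\frac12,\infty)$. By (a), the matrix
\[
w=e(I-E_0)-E_+=eE_--(I-e)E_+
\]
has norm at most $4\eta$. With $e_0=E_++E_0eE_0$ we have $e-e_0=w+w^*E_0$, so
$\|e-e_0\|\le8\eta$. Replacing $e$ by $e_0$ in the definition of $q(x_0)$
produces exactly $e_0$. Hence $\|q(x_0)-e\|\le16\eta<\frac14$.

Both strict inequalities persist for $x$ near $x_0$. There the spectrum of $q(x)$
avoids $[\frac14,\frac34]$, so $p(x)=E_{q(x)}((\frac12,\infty))$ is continuous,
and (a) gives $\|[p(x),B(x)]\|\le2\|[q(x),B(x)]\|$. Finally, $q(x)$ acts as the
identity on the range of $E_{A(x)}([1,\infty))$ and as zero on the range of
$E_{A(x)}((-\infty,-1])$. This gives \eqref{eq:cut}.
\end{proof}

\begin{theorem}\label{thm:pos}
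Let $\dim X\le d$, let $A,B\in\M_n(C(X))$ be Hermitian, and let $\ell>0$. There
are commuting Hermitian $A',B'\in\M_n(C(X))$ such that
\begin{equation}\label{eq:pos}
\|A-A'\|\le6(d+1)\ell,\qquad\|B-B'\|\le C\|[A,B]\|/\ell ,
\end{equation}
and such that, for every $x\in X$ and every function $f:\R\to\C$,
\begin{equation}\label{eq:band}
E_{A(x)}(\{\lambda\})\,f(B'(x))\,E_{A(x)}(\{\mu\})=0
\quad\text{if }|\lambda-\mu|\ge7(d+1)\ell .
\end{equation}
In particular, $A$ and $B$ are within $C\sqrt{(d+1)\|[A,B]\|}$ of a commuting
Hermitian pair in $\M_n(C(X))$.
\end{theorem}

\begin{proof}
Let $\delta=\|[A,B]\|$; we may assume $\delta>0$. The last assertion follows from
\eqref{eq:pos} with $\ell=\sqrt{\delta/(d+1)}$. After scaling and shifting $A$ we
may assume that $\ell=1$ and $A\ge0$. By (c), at the cost of a perturbation of
norm $C\delta$, we may also assume that $\|[A,B]\|\le C\delta$ and
\begin{equation}\label{eq:finiterange}
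E_A(S)BE_A(S')=0\quad\text{whenever }\operatorname{dist}(S,S')\ge1 .
\end{equation}

We use cuts at the levels $5k$, $k=0,1,2,\dots$. For $5k-1\ge\|A\|$ the zero
projection is such a cut, so only finitely many levels matter. By
Lemma~\ref{lem:cut} and Theorem~\ref{thm:Ostrand}, $X$ is covered by open sets
$O_0,\dots,O_d$ over each of which there are cuts at all these levels, with
commutators with $B$ of norm at most $C\delta$. Choose a partition of unity
$h_0,\dots,h_d$ with $\supp h_i\subset O_i$. Choose also continuous functions
$s_i:X\to[0,1]$ with $s_i=1$ on $\supp h_i$ and $\supp s_i\subset O_i$.

Let $i(k)$ be the residue of $k$ modulo $d+1$, and let $p_k$ be the cut at level
$5k$ over $O_{i(k)}$. On that set put
\[
\Delta_k=p_kB(I-p_k)+(I-p_k)Bp_k .
\]
Then $\|\Delta_k\|\le C\delta$, and $p_k$ commutes with $B-\Delta_k$. Define
\[
A'=5(d+1)\sum_{k\ge0}h_{i(k)}\,p_k,\qquad B'=B-\sum_{k\ge0}s_{i(k)}\,\Delta_k .
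\]
The sums are finite, and each term extends continuously by zero to all of $X$.
The remaining verifications are pointwise.

Let $W_k=E_A([5k-2,5k+2])$. If $v$ is in the range of $E_A((5k+2,\infty))$, then
$p_k$ fixes both $v$ and $Bv$, by \eqref{eq:cut} and \eqref{eq:finiterange}. If
$v$ is in the range of $E_A((-\infty,5k-2))$, then $p_k$ annihilates both. In
either case $\Delta_kv=0$, so $\Delta_k=W_k\Delta_kW_k$. The projections $W_k$
are mutually orthogonal, and therefore $\|B-B'\|\le C\delta$.

Next, $p_kW_j$ equals $W_j$ for $j>k$ and $0$ for $j<k$. Thus $p_k$ commutes with
$\Delta_j$ for $j\ne k$, wherever both are defined. If $h_{i(k)}(x)>0$, then
$s_{i(k)}(x)=1$, and consequently
\begin{equation}\label{eq:active}
[p_k(x),B'(x)]=0 .
\end{equation}
It follows that $[A',B']=0$.

Since any $d+1$ consecutive terms $h_{i(k)}$ add up to $1$, for every integer
$j\ge0$ we have
\[
\Big|(d+1)\sum_{k<j}h_{i(k)}-j\Big|\le d .
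\]
For $\lambda\ge0$, at least $(\lambda-1)/5$ indices $k\ge0$ satisfy
$5k+1\le\lambda$, and at most $(\lambda+6)/5$ satisfy $5k-1<\lambda$. Summing the
inequalities \eqref{eq:cut} with the weights $5(d+1)h_{i(k)}$, we obtain
\[
A-(5d+1)I\le A'\le A+(5d+6)I .
\]
This proves \eqref{eq:pos}.

For \eqref{eq:band}, fix $x$ and choose $i$ with $h_i(x)>0$. If $\lambda\ge0$ and
$\mu\ge\lambda+7(d+1)$, the interval $[\lambda+1,\mu-1]$ contains a level $5k$
with $i(k)=i$. Then $p_k(x)$ annihilates the eigenspace of $A(x)$ for $\lambda$
and fixes the eigenspace for $\mu$. By \eqref{eq:active} it commutes with
$f(B'(x))$, and \eqref{eq:band} follows.
\end{proof}

\section{Equivariant maps on special unitary groups}\label{sec:top}

In this section we prove the topological statement needed for the
counterexamples. Its source is the following result, in which $p$-completion is
that of Bousfield and Kan \cite{BK72}.

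\begin{theorem}\label{thm:MM}\textnormal{(Miller, McGibbon)}
Let $p$ be a prime, let $Z$ be the $p$-completion of a simply connected finite
complex, and let $Y$ be a simply connected infinite loop space. Then the space of
pointed maps from $Y$ to $Z$ is weakly contractible.
\end{theorem}

Miller \cite{Miller} proved that the space of pointed maps from $B\Z/p$ to $Z$ is
weakly contractible. McGibbon \cite{McGibbon} proved that a connected infinite
loop space with torsion fundamental group becomes contractible after
nullification with respect to $B\Z/p$ followed by $p$-completion. Neither
operation on $Y$ changes the weak homotopy type of the space of pointed maps into
$Z$, which gives the form stated above. By Bott periodicity the theorem applies
to $SU=\bigcup_NSU(N)$.

Let $\omega=e^{2\pi\ii/3}$. For $N\ge3$ let
\[
g=\diag(\omega,\omega,\omega,1,\dots,1)\in SU(N).
\]
The group $G\cong\Z/3$ generated by $g$ acts freely on $SU(N)$ by left
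multiplication, compatibly with the inclusions $U\mapsto U\oplus1$. We call a
$\C^r$-valued map $\varphi$ \emph{equivariant} if $\varphi(gU)=\omega\varphi(U)$.

\begin{theorem}\label{thm:BU}
For every $r$ there is $N_0(r)$ such that, for $N\ge N_0(r)$, every continuous
equivariant map $SU(N)\to\C^r$ has a zero.
\end{theorem}

\begin{proof}
Otherwise, by restriction, there is a nowhere vanishing equivariant map
$\varphi_N:SU(N)\to\C^r$ for every $N\ge3$. Let $Y$ be the mapping telescope
obtained by gluing the cylinders $SU(N)\times[N,N+1]$. It carries an action of
$G$ and is homotopy equivalent to $SU$. Let $\iota_N$ embed $\C^r$ in
$\C^r\oplus\C^r$ as the first summand for even $N$ and as the second for odd $N$.
The formula
\[
\varphi(U,t)=(N+1-t)\,\iota_N\varphi_N(U)+(t-N)\,\iota_{N+1}\varphi_{N+1}(U),
\quad N\le t\le N+1,
\]
defines a continuous, nowhere vanishing, equivariant map on $Y$. Normalizing, we
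get a $G$-map from $Y$ to the unit sphere $S$ of $\C^{2r}$, on which $g$ acts as
multiplication by $\omega$.

The rest is a form of an argument of Zabrodsky; see \cite{Miller}. We pass to
singular simplicial sets, on which completion is functorial. The $3$-completion
$Z$ of $S$ then inherits an action of $G$, and we obtain a $G$-map $Y\to Z$. This
is a fixed point of the conjugation action on the unpointed mapping space
$\map(Y,Z)$.

The inclusion of the constant maps $Z\to\map(Y,Z)$ is a $G$-map, and by
Theorem~\ref{thm:MM} it is a weak equivalence. It therefore induces a weak
equivalence on homotopy fixed points. Hence $Z$ has a homotopy fixed point, that
is, the fibration $EG\times_GZ\to BG$ has a section. It follows that
\[
H^*(BG;\mathbb{F}_3)\longrightarrow H^*(EG\times_GZ;\mathbb{F}_3)
\]
is injective. Now $S\to Z$ is an isomorphism in mod $3$ cohomology and $G$ acts
freely on $S$, so the target is $H^*(S/G;\mathbb{F}_3)$. This vanishes in degrees
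above $4r-1$, whereas $H^*(BG;\mathbb{F}_3)$ is nonzero in every degree. We have
reached a contradiction.
\end{proof}

From now on $X_N$ denotes the orbit space of $G$ on $SU(N)$, a closed smooth
manifold. Functions on $X_N$ are identified with $G$-invariant functions on
$SU(N)$.

\begin{remark}\label{rem:euler}
Equivariant maps to $\C^r$ are sections of $\mathcal L^{\oplus r}$ for a line
bundle $\mathcal L$ over $X_N$. The matrix $U$ itself trivializes
$\mathcal L^{\oplus3}\oplus\C^{N-3}$, so $c_1(\mathcal L)^3=0$ for every $N$.
Thus the Euler class of $\mathcal L^{\oplus r}$, which drives the usual proofs of
Borsuk--Ulam theorems, is zero for all $r\ge3$.
\end{remark}

\section{The general case}\label{sec:neg}

\subsection{An obstruction to normal approximation}

Let $T\in\M_n(C(X_N))$. We say that $T$ has a \emph{twisted defect of size $\nu$}
if there are continuous maps $J_1,J_2:SU(N)\to\C^{n\times\nu}$, with
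$J_a^*J_a=I_\nu$, and constant diagonal matrices $\gamma_1,\gamma_2$, with
$\gamma_a^3=I_\nu$, such that:
\begin{itemize}
\item[(i)] $J_a(gU)=J_a(U)\gamma_a^{-1}$ for $a=1,2$;
\item[(ii)] $\gamma_1$ and $\gamma_2$ are not similar;
\item[(iii)] at every point, the projections $\Pi_a=J_aJ_a^*$ satisfy
$T\Pi_1=\Pi_2T$, and $\|Tv\|\ge\|v\|$ for all $v\in\ker\Pi_1$.
\end{itemize}
Thus the singular values of $T$ below $1$ are confined to two subbundles of rank
$\nu$, which are associated with different representations of $G$. The point of
the next result is that the threshold for $N$ does not depend on $n$.

\begin{proposition}\label{prop:obs}
For all $\nu,r\ge1$ there is $N_1(\nu,r)$ with the following property. Let
$N\ge N_1(\nu,r)$ and let $T\in\M_n(C(X_N))$ have a twisted defect of size $\nu$.
Let $O_1,\dots,O_r$ be an open cover of $X_N$, and let $Z_j:O_j\to\M_n(\C)$ be
continuous maps with $\|Z_j(x)-T(x)\|<1$ for all $x\in O_j$. Then:
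\begin{enumerate}
\item some $Z_j(x)$ is singular;
\item some $Z_j(x)$ is not normal.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that every $Z_j(x)$ is invertible. On the preimage of $O_j$ in $SU(N)$
consider the $\nu\times\nu$ matrix
\[
\Phi_j=J_1^*Z_j^{-1}J_2 .
\]
It is invertible at each point. Indeed, if $\Phi_j\xi=0$, then
$v=Z_j^{-1}J_2\xi$ lies in $\ker\Pi_1$ and $(I-\Pi_2)Z_jv=0$. By (iii),
\[
\|v\|\le\|Tv\|=\|(I-\Pi_2)(T-Z_j)v\|\le\|T-Z_j\|\,\|v\| ,
\]
where all matrices are evaluated at the given point. Hence $v=0$ and $\xi=0$.

By (i), $\Phi_j(gU)=\gamma_1\Phi_j(U)\gamma_2^{-1}$. So the action of $g$
multiplies each entry of $\Phi_j$ by a fixed factor, equal to $1$, $\omega$ or
$\bar\omega$. The entries whose factor is not $1$ cannot all vanish at one point
$U$, for then $\gamma_1\Phi_j(U)=\Phi_j(U)\gamma_2$, contrary to (ii). List these
entries, conjugating those with factor $\bar\omega$ and padding with zeros. This
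gives a nowhere vanishing equivariant map $\varphi_j$ from the preimage of $O_j$
to $\C^{\nu^2}$.

If $h_1,\dots,h_r$ is a partition of unity on $X_N$ subordinate to the cover,
then $(h_1\varphi_1,\dots,h_r\varphi_r)$ is a nowhere vanishing equivariant map
$SU(N)\to\C^{r\nu^2}$. By Theorem~\ref{thm:BU}, the first item therefore holds
for $N\ge N_0(r\nu^2)$.

Suppose now that every $Z_j(x)$ is normal, and let
$\rho_j(x)=1-\|Z_j(x)-T(x)\|>0$. By (iii), $\|Z_j(x)v\|\ge\rho_j(x)\|v\|$ on a
subspace of codimension $\nu$. Being normal, $Z_j(x)$ has at most $\nu$
eigenvalues of modulus less than $\rho_j(x)$. Hence at each $x\in O_j$ at least
one of the matrices
\[
Z_{jk}(x)=Z_j(x)-\frac{k}{\nu+1}\,\rho_j(x)\,I,\qquad k=0,1,\dots,\nu,
\]
is invertible. All of them are continuous in $x$ and satisfy
$\|Z_{jk}(x)-T(x)\|<1$. The $r(\nu+1)$ open sets on which they are invertible
cover $X_N$. This contradicts the first item if $N\ge N_0(r(\nu+1)\nu^2)$.
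\end{proof}

\subsection{Almost normal matrices far from normal ones}

It remains to find almost normal matrices whose defect stays bounded as $N$
grows.

\begin{example}\label{ex:shift}
Let $M\ge2$ and $N\ge3$. Consider
\[
\mathcal H=\mathcal F_1\oplus\dots\oplus\mathcal F_M\oplus\mathcal K\oplus
\mathcal E_M\oplus\dots\oplus\mathcal E_1 ,
\]
where each $\mathcal F_j$ and $\mathcal E_j$ is a copy of $\C^3$ and
$\mathcal K=\C^{N-3}$. Identify both $\mathcal F_M\oplus\mathcal K$ and
$\mathcal E_M\oplus\mathcal K$ with $\C^3\oplus\C^{N-3}=\C^N$. For $U\in SU(N)$
define an operator $S(U)$ on $\mathcal H$ as follows:
\begin{itemize}
\item for $1\le j<M$, it maps $\mathcal F_j$ to $\mathcal F_{j+1}$ and
$\mathcal E_{j+1}$ to $\mathcal E_j$ by $\sqrt{j/M}\,I_3$;
\item it maps $\mathcal F_M\oplus\mathcal K$ to $\mathcal E_M\oplus\mathcal K$
by $U$;
\item it vanishes on $\mathcal E_1$.
\end{itemize}
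Both $S^*S$ and $SS^*$ are scalar on each summand, with the values
\[
\begin{array}{c|ccc}
 &\mathcal F_j&\mathcal K&\mathcal E_j\\ \hline
S^*S& j/M&1&(j-1)/M\\
SS^*&(j-1)/M&1&j/M
\end{array}
\]
Hence $\|S\|=1$ and $\|S^*S-SS^*\|=1/M$. If $\Gamma$ acts as $\omega$ on every
$\mathcal E_j$ and as $1$ on the other summands, then
$S(gU)=\Gamma S(U)\Gamma^{-1}$.

To obtain a matrix over $C(X_N)$, define an isometry
\[
J(U):\mathcal H\to\mathcal F_1\oplus\dots\oplus\mathcal F_M\oplus\mathcal K
\oplus(\C^N)^M=\C^n .
\]
It is the identity on $\mathcal K$ and on each $\mathcal F_j$, and it sends
$\xi\in\mathcal E_j$ to $U^*(\xi\oplus0)$ in the $j$th copy of $\C^N$. Then
$J(gU)=J(U)\Gamma^{-1}$, so
\[
T_{M,N}=JSJ^*+(I-JJ^*)
\]
is invariant under $G$ and belongs to $\M_n(C(X_N))$. It has norm $1$, and its
self-commutator has norm $1/M$.

Let $J_1,\gamma_1$ be the restrictions of $J,\Gamma$ to
$(\mathcal F_M\oplus\mathcal K)^\perp$, and let $J_2,\gamma_2$ be their
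restrictions to $(\mathcal E_M\oplus\mathcal K)^\perp$. The operator $S$ maps the
first of these subspaces into the second and is unitary between their orthogonal
complements. This gives (iii). The eigenvalue $\omega$ has multiplicity $3M$ in
$\gamma_1$ and $3(M-1)$ in $\gamma_2$, and all other eigenvalues equal $1$. Thus
$T_{M,N}$ has a twisted defect of size $6M-3$, \emph{for every $N$}.
\end{example}

Any matrix $T$ over $C(X_N)$ can be extended to a cube. Embed $X_N$ smoothly in
the interior of some $[0,1]^d$, and let $\pi$ be the retraction of a tubular
neighborhood onto $X_N$. Let $\chi$ be a continuous function with values in
$[0,1]$, supported in that neighborhood and equal to $1$ on $X_N$. We call
$\chi\cdot(T\circ\pi)$ the \emph{extension of $T$ to a cube}. It has the same
norm as $T$, and its self-commutator has the same norm as that of $T$. Entries of
$T$ that vanish identically remain zero.

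\begin{theorem}\label{thm:neg}
For every $\delta>0$ and $r\ge1$ there are $n$, $d$ and $T\in\M_n(C([0,1]^d))$
such that
\[
\|T\|=1,\qquad\|T^*T-TT^*\|\le\delta ,
\]
and $\|T-Z\|\ge1$ for every normal $Z\in\M_n(C([0,1]^d))$. Moreover, the cube
cannot be covered by $r$ open sets each carrying a continuous normal-valued map
$Z$ with $\|T(x)-Z(x)\|<1$ at all of its points.
\end{theorem}

\begin{proof}
Choose $M\ge\max\{2,1/\delta\}$ and then $N\ge N_1(6M-3,r)$. Let $T$ be the
extension of $T_{M,N}$ to a cube. Normal approximants of the excluded kind would
restrict to $X_N$ and contradict item 2 of Proposition~\ref{prop:obs}.
\end{proof}

The distance $1$ is the largest possible, since $0$ is normal. On the other hand,
by Theorem~\ref{thm:KS} each individual matrix $T(x)$ is within $C\sqrt\delta$ of
a normal matrix.

\begin{corollary}\label{cor:iff}
Let $\mathcal X$ be a family of compact polyhedra or compact manifolds. Lin's
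theorem holds uniformly on the algebras $\M_n(C(X))$, $n\ge1$, $X\in\mathcal X$,
if and only if $\sup_{X\in\mathcal X}\dim X<\infty$. It does not hold uniformly
on the algebras $\M_n(C(Q))$, $n\ge1$, where $Q$ is the Hilbert cube.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:pos}. A polyhedron or manifold of dimension at
least $d$ contains a copy of $[0,1]^d$, and so does $Q$. By Tietze's theorem the
space retracts onto this copy. Compose the matrix of Theorem~\ref{thm:neg} with
the retraction and write the result as $A+\ii B$, with $A,B$ Hermitian. If
$A',B'$ are Hermitian and commute, then $A'+\ii B'$ is normal, and restriction to
the cube gives $\|A-A'\|+\|B-B'\|\ge1$.
\end{proof}

The theorem can also be stated for ordinary complex matrices. Let
\[
\mathcal T_n(\delta)=\{T\in\M_n(\C):\ \|T\|\le1,\ \|T^*T-TT^*\|\le\delta\}.
\]

\begin{corollary}\label{cor:sel}
For every $\delta>0$ and $r\ge1$ the following holds for all sufficiently large
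$n$. If $\mathcal T_n(\delta)$ is covered by $r$ relatively open sets, and
$F_1,\dots,F_r$ are continuous maps from these sets to the normal matrices of
order $n$, then $\|F_j(T)-T\|\ge1$ for some $j$ and some $T$.
\end{corollary}

\begin{proof}
Choose $M$ and $N$ as in the proof of Theorem~\ref{thm:neg}. Adding an identity
block to $T_{M,N}$ does not change the size of its twisted defect. For all large
$n$ we thus have a continuous map $X_N\to\mathcal T_n(\delta)$ to which
Proposition~\ref{prop:obs} applies. Pull back the cover and the maps $F_j$ along
it.
\end{proof}

\begin{remark}
With $r=1$, Corollary~\ref{cor:sel} shows that no procedure whose output depends
continuously on its input can establish Lin's theorem. The case of general $r$
shows that a bounded number of continuous branches, defined on open sets, does
not suffice either.
\end{remark}

\section{The case of real and quaternion matrices}

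For single real symmetric or quaternion Hermitian pairs, Lin's theorem was proved
by Loring and S{\o}rensen \cite{LS16}. With parameters, one example defeats all
three division algebras. It is for this purpose that we used a group of order
three rather than two.

\begin{theorem}\label{thm:real}
For every $\delta>0$ there are $n$, $d$ and continuous maps $A,B$ from $[0,1]^d$
to the real symmetric contractions of order $n$, with $\|[A,B]\|\le\delta$, such
that
\[
\|A-A'\|+\|B-B'\|\ge1
\]
for all continuous commuting Hermitian $A',B'$ of order $n$ with real, complex or
quaternion entries.
\end{theorem}

\begin{proof}
Let $M\ge\max\{2,1/\delta\}$, and write $T=T_{M,N}=A_0+\ii B_0$ with $A_0,B_0$
Hermitian. Denoting the transpose by $T^t$, we have
\[
T\oplus T^t=(A_0\oplus\overline{A_0})+\ii\,(B_0\oplus\overline{B_0}).
\]
There is a constant unitary matrix that conjugates $Y\oplus\overline Y$, for
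every complex matrix $Y=Y_1+\ii Y_2$ with $Y_1,Y_2$ real, to
$\left[\begin{smallmatrix}Y_1&-Y_2\\Y_2&Y_1\end{smallmatrix}\right]$. It turns
$T\oplus T^t$ into $A+\ii B$, where $A,B$ are real symmetric contractions with
$\|[A,B]\|=1/(2M)$.

We have $T^t\overline{\Pi_2}=\overline{\Pi_1}T^t$, and $T^t$ is isometric on
$\ker\overline{\Pi_2}$. So $T\oplus T^t$ satisfies (i) and (iii) with the
isometries $J_1\oplus\overline{J_2}$ and $J_2\oplus\overline{J_1}$, and the
diagonal matrices $\gamma_1\oplus\overline{\gamma_2}$ and
$\gamma_2\oplus\overline{\gamma_1}$. Since $\bar\omega\ne\omega$, the
multiplicities of $\omega$ in these two matrices are still $3M$ and $3(M-1)$.
Hence $A+\ii B$ has a twisted defect of size $2(6M-3)$, and
$(A+\ii B)\otimes I_2$ has one of size $\nu=4(6M-3)$. Take $N\ge N_1(\nu,1)$.

It is enough to consider quaternion approximants $A',B'$. The standard
representation $\varphi$ of quaternion matrices by complex matrices of twice the
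order is an isometric $*$-homomorphism of real algebras, and
$\varphi(Y)=Y\otimes I_2$ for real $Y$. Thus $\varphi(A')+\ii\varphi(B')$ is
normal and lies within $\|A-A'\|+\|B-B'\|$ of $(A+\ii B)\otimes I_2$.
Proposition~\ref{prop:obs} gives the inequality over $X_N$, and we conclude by
extending $A$ and $B$ to a cube.
\end{proof}

\section{Functions of banded matrices}\label{sec:band}

We now return to the setting of \cite{BB14}, with entries in
$\mathcal A_0=\M_k(C(X))$. The case $k=1$ is that of a commutative algebra. A
matrix $H=[h_{ij}]\in\M_n(\mathcal A_0)$ has \emph{bandwidth $m$} if $h_{ij}=0$
for $|i-j|>m$, and $f(H)$ is defined by the continuous functional calculus.

\begin{theorem}\label{thm:bandpos}
Let $\dim X\le d$, let $\mathcal A_0=\M_k(C(X))$, and let
$H\in\M_n(\mathcal A_0)$ be Hermitian with bandwidth $m\ge1$. For every
$\varepsilon>0$ there is a Hermitian $H'\in\M_n(\mathcal A_0)$ with
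$\|H-H'\|\le\varepsilon\|H\|$ such that, for every continuous $f:\R\to\C$,
\[
[f(H')]_{ij}=0\quad\text{whenever}\quad|i-j|\ge C(d+1)m/\varepsilon .
\]
The constant $C$ is absolute.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:pos} with $A=\diag(I,2I,\dots,nI)$ and $B=H$. By (d),
$\|[A,B]\|\le m\|H\|$. Take $\ell=Cm/\varepsilon$, with $C$ as in \eqref{eq:pos},
and $H'=B'$. The conclusion is \eqref{eq:band}.
\end{proof}

In contrast with the bounds for analytic functions in \cite{BB14}, this result
depends on the algebra of entries. We show that it must.

\begin{theorem}\label{thm:bandneg}
For every integer $R\ge1$ there are $n,k,d$ and a Hermitian matrix
$H\in\M_n(\mathcal A_0)$ of bandwidth $2$, where
$\mathcal A_0=\M_k(C([0,1]^d))$, with the following property. For every Hermitian
$H'\in\M_n(\mathcal A_0)$ with $\|H-H'\|\le10^{-5}\|H\|$, there is a continuous
$f:\R\to[-1,1]$ such that $\|f(H')-Y\|>10^{-5}$ for all
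$Y\in\M_n(\mathcal A_0)$ of bandwidth $R$.
\end{theorem}

\begin{proof}
It suffices to construct $H$ over $X_N$ and to extend it to a cube. Let
$\varepsilon=10^{-4}$ and fix an integer $L\ge R/\varepsilon$. Let
$u(\lambda)=\cos(\pi\lambda/2)$ for $|\lambda|\le1$ and $u(\lambda)=0$ otherwise.
Put $u_j(\lambda)=u(L\lambda-j)$ for $|j|\le L$. Then $\sum_ju_j^2=1$ on
$[-1,1]$, and $u_iu_j=0$ for $|i-j|\ge2$.

Write $T=T_{M,N}=A+\ii B$ with $A,B$ Hermitian, and let
$A_1=\sum_ju_j(B)Au_j(B)$. Approximating each $u_j$ by polynomials shows that
$\|[A,u_j(B)]\|\to0$ as $M\to\infty$, uniformly in $N$. Fix $M$ so large that
$\|A_1-A\|\le\varepsilon$ for all $N$. Then put $\nu=6M-3$ and fix
$N\ge N_1(\nu,4\nu)$.

\emph{The matrix $H$.} Let $V$ be the block column with entries $u_j(B)$,
$|j|\le L$. Then $V^*V=I$, and $P=VV^*$ is a block tridiagonal projection. Define
\[
H=P\diag(A,\dots,A)P+3(I-P)=VA_1V^*+3(I-P).
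\]
This matrix has bandwidth $2$ and norm $3$. Let $D=\diag((j/L)I)_{|j|\le L}$ and
$\Theta=DV-VB$. Since
\[
\Theta^*\Theta=\sum_j\big((j/L)I-B\big)^2u_j(B)^2\le L^{-2}I ,
\]
we have $\|\Theta\|\le\varepsilon$. We compare $H+\ii D$ with
\[
\widehat T=VTV^*+(I-P)(3I+\ii D)(I-P).
\]
The second term is bounded below by $3$ on the range of $I-P$. Hence
$\widehat T$ has a twisted defect of size $\nu$, with isometries $VJ_1$ and
$VJ_2$. Moreover,
\[
H+\ii D-\widehat T=V(A_1-A)V^*+\ii\,\Theta V^*+\ii\,V\Theta^*(I-P),
\]
and the right-hand side has norm at most $3\varepsilon$.

\emph{Approximants of $\widehat T$.} Suppose that the conclusion fails for some
$H'$. Then $\|H-H'\|\le\varepsilon$, so
\begin{equation}\label{eq:close}
\|H'+\ii D-\widehat T\|\le4\varepsilon .
\end{equation}
Also, for every continuous $f:\R\to[-1,1]$, the matrix $f(H')$ is within
$\varepsilon$ of a matrix of bandwidth $R$. By (d) and $\|D\|=1$,
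\begin{equation}\label{eq:comm}
\|[f(H'),D]\|\le\frac RL(1+\varepsilon)+2\varepsilon\le4\varepsilon,\qquad
\|[H',D]\|\le\frac6L+2\varepsilon\le8\varepsilon .
\end{equation}
Choose pairwise disjoint closed intervals $\Omega_1,\dots,\Omega_{4\nu}$ of
positive length in $[-\frac1{10},\frac1{10}]$. Let $f_j$ be the continuous
function equal to $-1$ to the left of $\Omega_j$, equal to $1$ to its right, and
affine on $\Omega_j$. Set
\[
Y_j=H'+\tfrac12f_j(H'),\qquad Z_j=Y_j+\ii D .
\]
By \eqref{eq:close}, $\|Z_j-\widehat T\|<1$, and by \eqref{eq:comm},
$\|[Y_j,D]\|\le10\varepsilon$.

\emph{At each point some $Z_j$ is invertible.} Evaluate all matrices at a fixed
$x\in X_N$. Let $\Pi=V\Pi_1V^*$, a projection of rank $\nu$, and let
$E_j=E_{H'}(\Omega_j)$. Suppose that $Z_jv=0$ for a unit vector $v$. From
$Z_j^*Z_j=Y_j^2+D^2+\ii[Y_j,D]$ we get
\[
\|Y_jv\|,\ \|Dv\|\le\sqrt{10\varepsilon}<0.032 .
\]
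For $\lambda\notin\Omega_j$ we have
$|\lambda+\frac12f_j(\lambda)|\ge\max\{\frac25,|\lambda|\}$, while
$|\lambda|\le\frac1{10}$ on $\Omega_j$. Therefore
\[
\|(I-E_j)v\|\le\tfrac52\|Y_jv\|<0.08,\qquad
\|H'v\|\le\tfrac1{10}+\|Y_jv\|<0.132 .
\]
Property (iii) for $\widehat T$, together with \eqref{eq:close}, now gives
\[
\|(I-\Pi)v\|\le\|\widehat Tv\|\le\|H'v\|+\|Dv\|+4\varepsilon<0.17 .
\]
Hence $\|E_j\Pi v\|>1-0.08-0.17>\frac12$, and so $\tr(\Pi E_j\Pi)>\frac14$.

The projections $E_j$ are mutually orthogonal, so
$\sum_j\tr(\Pi E_j\Pi)\le\nu$. It follows that the $4\nu$ matrices $Z_j(x)$
cannot all be singular. The open sets on which they are invertible thus cover
$X_N$, contrary to item 1 of Proposition~\ref{prop:obs}.
\end{proof}

\begin{remark}
Suppose that $\|[f(H')]_{ij}\|\le c_{|i-j|}$ for a summable sequence $(c_s)$.
Then $f(H')$ is within $2\sum_{s>R}c_s$ of its truncation to bandwidth $R$. So
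Theorem~\ref{thm:bandneg} rules out every summable decay bound, in particular
every exponential one, that would hold after a relative perturbation of size
$10^{-5}$, for all continuous $f$ with $|f|\le1$, uniformly in $n$, $k$ and $d$.
\end{remark}

\begin{remark}
Read entry by entry, $H$ is a matrix over the commutative algebra $C([0,1]^d)$
with bandwidth $m=3k$. A matrix of scalar bandwidth $Rk$ has block bandwidth $R$.
Since $R$ is arbitrary, the factor $d+1$ in Theorem~\ref{thm:bandpos} cannot be
replaced by a constant even when $\mathcal A_0$ is commutative.
\end{remark}

\section{Conclusions and outlook}

Lin's theorem, and the localization of arbitrary continuous functions of band
matrices that follows from it, remain valid for matrices depending on any bounded
number of parameters, with constants independent of the order. Both fail when the
number of parameters is unrestricted, even though the parameter spaces are cubes
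and there is no obstruction at any single point. In this respect they differ from
the decay bounds for analytic functions in \cite{BB14}, which do not depend on
the algebra of entries.

Three questions remain open. First, the best constant in
Theorem~\ref{thm:pos} tends to infinity with $d$ and is $O(\sqrt d)$, but our
lower bound has no rate. An effective form of Theorem~\ref{thm:BU} would supply
one. Second, Corollary~\ref{cor:iff} does not cover infinite-dimensional compacta
that contain no cubes of large dimension. Third, the block size $k$ in
Theorem~\ref{thm:bandneg} grows with $R$. We do not know whether a bound
independent of $d$ holds when both $k$ and $m$ are fixed, for instance for
tridiagonal matrices over $C(X)$.

\end{document}
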